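# THE SPECTRAL GAPS OF A GROWTH TRANSFORMATION

Claude

*Autonomous unpublished manuscript*

Let $T$ be the Baum–Eagon transformation of a row homogeneous polynomial with positive coefficients, with $n$ independent variables and degree at most $w$ in each row. Passman proved that the eigenvalues of the Jacobian of $T$ are less than 1 at a nondegenerate maximum and greater than 1 at a nondegenerate minimum. We determine how often the eigenvalues can avoid 1 by a margin $\delta$.

Fix $n$ and $0<\eta\le 1/(4n)$, let $w$ be large, let $\delta\le 1/2$, and put $s=1+\log(1/\delta)$. Among points whose coordinates are all at least $\eta$, the largest possible number of critical points with margin $\delta$ is shown to have the exact order $(w\min(s,w))^{n/2}$. For fixed $\delta$ this is the square root of the Bézout bound. For maxima the same order holds on the whole domain, provided that $s\le w^{1/(2n+2)}$. When $n\ge 7$, an example shows that this last exponent cannot be replaced by any number greater than $2/(n-3)$.

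**1. Notation.** We use the single subscripts of [10]. The variables $x_1,\dots,x_{n'}$ are divided into rows of at least two variables each, and $D$ is the set on which all variables are positive and each row has sum 1. The variables $x_1,\dots,x_n$ are independent. The others, one from each row, label the rows, and $f(i)$ is the label of the row of $x_i$. Let $D_\eta$ be the part of $D$ on which all $n'$ coordinates are at least $\eta$.

Unless stated otherwise, $P=\sum_a m_a$ is a sum of monomials $m_a=e_ax^a$ with $e_a>0$, in which every variable occurs. It is homogeneous of degree $w_r$ in row $r$, where $1\le w_r\le w$. The transformation $y=T(x)$ of [2] is
$$y_i=\frac{x_i\,\partial P/\partial x_i}{w_{f(i)}P}.$$
Its fixed points are the critical points of $P$ on $D$. A maximum will always mean a local maximum.

Let $J$ be the Jacobian of $T$ and $B$ the Hessian of $P$, both in the independent variables, and set
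$$N=\left[\frac{x_i}{w_{f(i)}}(\delta_{ij}-\delta_{f(i)f(j)}x_j)\right].$$
Passman [10] showed that $JN$ is symmetric and positive semi-definite, that the eigenvalues of $J$ are real and nonnegative, and that at a critical point
$$J=I+NB/P. \tag{1.1}$$
Cauchy's inequality, applied in each row, gives
$$(Nz,z)\ge\sum_{i\le n}x_ix_{f(i)}z_i^2/w_{f(i)}. \tag{1.2}$$

The *gap* of a critical point is the least value of $|\lambda-1|$ over the eigenvalues $\lambda$ of $J$. It does not depend on the choice of the dependent variables. At a maximum with gap $\delta>0$, the spectral radius of $J$, which is the local convergence factor of the iteration, equals $1-\delta$. By (1.1) and (1.2), a critical point in $D_\eta$ at which $-B/P\ge\kappa I$, with $\kappa>0$, is a maximum with
$$\text{gap}\ \ge\ \kappa\eta^2/w. \tag{1.3}$$
The gap is positive exactly when $\det B\ne0$. Hence, by Bézout's theorem, at most $(nw)^n$ critical points have positive gap.

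For $0<\delta\le1$ we write
$$s=1+\log(1/\delta),\qquad \beta(w,\delta)=(w\min(s,w))^{n/2}.$$
The letters $c$ and $C$ denote positive constants which depend only on $n$ and may change from line to line.

The results of [10], like the corresponding theory for the EM algorithm [3], concern one critical point at a time. The closest counts we know are for Gaussian mixtures with means in $[-A,A]^n$, where $A^2$ plays the part of $w$. There can be $cA^{2n}$ modes [9], and this is the right order when $n=1$ [5]. These counts take no account of the gap.

Square root bounds arise from low degree approximation in the work of Diatta and Lerario [4], and in bounds by condition numbers announced by Tonelli-Cueto and Tsigaridas. There nondegeneracy is measured against a norm of the whole polynomial. The gap measures it against the value of $P$ at the point. This value may be smaller than the maximum of $P$ by a factor $e^{-cw}$, and in that case a uniform approximation gives nothing beyond Bézout's theorem. We shall instead approximate on ellipsoids adapted to $P$. For adapted approximations in one variable, see [7].

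**2. Convex functions.** The functions $u_i=\log(x_i/x_{f(i)})$, $i\le n$, identify $D$ with $R^n$. Put
$$p(u)=P(e^{u_1},\dots,e^{u_n},1,\dots,1),\qquad F=\log p,$$
$$L(u)=\sum_{r>n}w_r\log\Big(1+\sum_{f(i)=r}e^{u_i}\Big).$$
Then $P=pe^{-L}$ on $D$. With $W=\operatorname{diag}(w_{f(i)})$, differentiation gives
$$\nabla F=Wy,\quad \nabla L=Wx,\quad L''=WNW,\quad F''=WJNW. \tag{2.1}$$
Thus Passman's theorem on $JN$ says that $F$ is convex, and $J$ is similar to the symmetric matrix $(L'')^{-1/2}F''(L'')^{-1/2}$. If $a$ is chosen with probability $m_a/P$, then $\nabla F$ and $F''$ are the mean and covariance of $(a_1,\dots,a_n)$.

Now let $G$ be any differentiable convex function on $R^n$ with $G(u)/|u|\to\infty$ as $|u|\to\infty$. The set
$$A(u)=\{g:\ G(v)\ge G(u)+(g,v-u)-s\ \text{ for all }v\}$$
is a convex body containing $\nabla G(u)$. Let $U$ be the closed unit ball. By John's theorem [8] there are a point $g_u$ and a positive definite symmetric matrix $Z_u$ with
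$$g_u+Z_uU\subseteq A(u)\subseteq g_u+nZ_uU. \tag{2.2}$$
Set $E(u)=g_u+\frac12Z_uU$. The next lemma is a form of the familiar overlap property of Macbeath regions, and its use in a packing argument follows the method of [6] and [1].

LEMMA 1. (i) *If $|Z_uh|\le s/(2n)$, then $G(u+h)-G(u)-(\nabla G(u),h)\le s$.*

(ii) *If $E(u)$ meets $E(v)$, then $|Z_u(v-u)|\le 8s$, and $|Z_vh|\le16n|Z_uh|$ for all $h$.*

*Proof.* Dividing $G$ by $s$, we may take $s=1$. Let $G^*$ be the Legendre transform of $G$ and put
$$\Delta(u,g)=G(u)+G^*(g)-(u,g)\ge0.$$
Then $A(u)$ is the set on which $\Delta(u,\cdot)\le1$, and this convex function vanishes at $g_0=\nabla G(u)$. Hence $g_0+(g-g_0)/(1+\Delta(u,g))$ lies in $A(u)$ for every $g$, and (2.2) yields
$$|Z_u^{-1}(g-g_0)|\le 2n(1+\Delta(u,g)).$$
Part (i) follows, since
$$G(u+h)-G(u)-(g_0,h)=\sup_g\,\{(g-g_0,h)-\Delta(u,g)\}.$$

Let $g\in E(u)\cap E(v)$, and let $S$ be the set on which $\Delta(\cdot,g)\le3$. If $|Z_uh|\le1/(2n)$, then (i) and (2.2) give
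$$\Delta(u+h,g)\le 1+\Delta(u,g)+(g_0-g,h)\le3.$$
For any $h\neq 0$, the point $g'=g+Z_u^2h/(2|Z_uh|)$ lies in $A(u)$, so
$$\Delta(u+h,g)=\Delta(u+h,g')+\Delta(u,g)-\Delta(u,g')+(g'-g,h)\ge\tfrac12|Z_uh|-1.$$
Therefore
$$u+(2n)^{-1}Z_u^{-1}U\subseteq S\subseteq u+8Z_u^{-1}U,$$
and the same holds with $v$ in place of $u$. Since $v\in S$, we obtain the first assertion of (ii). The second follows by comparing the inner ellipsoid for $u$ with the outer one for $v$. ∎

**3. Critical points.** We begin with a local count. The idea of applying Bézout's theorem to a Taylor polynomial is taken from Yomdin [12].

LEMMA 2. *Let $\varphi$ be holomorphic on the ball $|\zeta|<1$ in $\mathbb C^n$, with $|\varphi|\le\Theta$, where $\Theta\ge2$. Then $\varphi$ has at most $C(\log\Theta)^n$ critical points with $|\zeta|\le1/2$ and $\|\varphi''(\zeta)^{-1}\|\le\Theta$.*

*Proof.* Let $\zeta_0$ be such a point and put $A=\varphi''(\zeta_0)^{-1}$. By Cauchy's estimates, the third derivatives of $\varphi$ are at most $C\Theta$ on $|\zeta|\le2/3$. So for a suitable $\varepsilon=c\Theta^{-2}\le1/6$ we have $\|I-A\varphi''\|\le1/4$ on $|\zeta-\zeta_0|\le\varepsilon$. This ball contains no other critical point. Hence the balls of radius $\varepsilon/3$ about the points being counted are disjoint.

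Let $\psi$ be the Taylor polynomial of $\varphi$ of degree $j$ at 0. Then $|\varphi-\psi|\le4\Theta(3/4)^j$ on $|\zeta|\le3/4$. The first and second derivatives of $\varphi-\psi$ are therefore at most $C\Theta(3/4)^j$ on $|\zeta|\le2/3$. We can thus choose $j\le C\log\Theta$, independently of $\zeta_0$, so that
$$|A\nabla\psi(\zeta_0)|\le\varepsilon/6,\qquad \|I-A\psi''\|\le1/2\quad\text{on } |\zeta-\zeta_0|\le\varepsilon/3.$$
The map $\zeta\mapsto\zeta-A\nabla\psi(\zeta)$ contracts this smaller ball into itself, and its fixed point is a nondegenerate critical point of $\psi$. There are at most $j^n$ of these. ∎

Let $q_1,\dots,q_n$ be integers, none positive, and let $Q$ be the cube $q_i-1\le u_i\le q_i$. Put
$$\omega=\min_i w_{f(i)}e^{q_i},\qquad b=\log(w/\omega),\qquad \mu=1+\log(w/s).$$

LEMMA 3. *If $s\le w$, then the number of critical points in $Q$ with gap at least $\delta$ is at most*
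$$C(ws)^{n/2}(1+b/s)^n\left(e^{-b/2}+\mu^{n+1}\sqrt{s/w}\right).$$

*Proof.* Let $X$ be the set of these points, and suppose that $\omega$ is attained at $i=1$. Set
$$\tau=\max(\omega,s),\qquad \Lambda=\operatorname{diag}(\tau,w,\dots,w),$$
so that $sI\le\Lambda\le wI$.

On $Q$ we have $x_{f(i)}\ge1/(n+1)$ and $x_i\ge ce^{q_i}$. Thus $L''\ge c\omega I$ by (1.2) and (2.1), and so
$$\|(F''-L'')^{-1}\|\le C/(\delta\omega)\quad\text{on }X. \tag{3.1}$$
If $v\in Q$ and $h$ is complex with $|h|\le1$, the sums under the logarithms in $L(v+h)$ have real part at least 1. Hence $L$ is holomorphic there, and $|x_i|\le Ce^{q_i}$. The formula for $L''$ now gives
$$|L(v+h)-L(v)-(\nabla L(v),h)|\le C|\Lambda^{1/2}h|^2, \tag{3.2}$$
where the pairing is extended bilinearly.

We apply Lemma 1 to
$$G(u)=F(u)+\tfrac12|\Lambda^{1/2}(u-q)|^2.$$
Since $F$ is convex, $A(u)$ contains $\nabla G(u)+\sqrt s\,\Lambda^{1/2}U$. Comparing widths in (2.2), we get
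$$\sqrt s\,|\Lambda^{1/2}h|\le n|Z_uh|. \tag{3.3}$$
So all singular values of $ns^{-1/2}Z_u\Lambda^{-1/2}$ are at least 1. If $\rho(u)\ge1$ is their product, then
$$\|Z_u\|\le\rho(u)\sqrt{ws},\qquad \operatorname{vol}E(u)=c\,\rho(u)\,s^{n/2}\tau^{1/2}w^{(n-1)/2}. \tag{3.4}$$

Choose a maximal subset $Y$ of $X$ for which the ellipsoids $E(u)$ are disjoint. Assign each $v\in X$ to some $u\in Y$ such that $E(u)$ meets $E(v)$. We claim that the number of points assigned to $u$ is at most
$$C(s+b+\log\rho(u))^n. \tag{3.5}$$

By Lemma 1(ii), these points can be divided into at most $C$ groups, each of diameter at most $s/(64n^2)$ in the norm $|Z_u\,\cdot\,|$. Take a member $v$ of one group, and for complex $|\zeta|<1$ define
$$h=\frac{s}{32n^2}Z_u^{-1}\zeta,\qquad \varphi(\zeta)=\frac{p(v+h)}{p(v)}\,e^{L(v)-L(v+h)}.$$
By (3.3) we have $|\Lambda^{1/2}h|\le\sqrt s$ and $|h|\le1$. By Lemma 1(ii) we have $|Z_v\operatorname{Re}h|\le s/(2n)$. Since $F$ and $G-F$ are convex, Lemma 1(i) yields
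$$0\le F(v+\operatorname{Re}h)-F(v)-(\nabla F(v),\operatorname{Re}h)\le s.$$
The coefficients of $P$ are positive, so $|p(v+h)|\le p(v+\operatorname{Re}h)$. Also $\nabla F(v)=\nabla L(v)$. Together with (3.2), these facts show that $|\varphi|\le e^{Cs}$ on the complex ball and that $\varphi\ge e^{-Cs}$ at its real points.

The members of the group give real critical points of $\varphi$ with $|\zeta|\le1/2$. At each of them
$$\varphi''=\varphi\cdot\Big(\frac{s}{32n^2}\Big)^2Z_u^{-1}(F''-L'')Z_u^{-1}.$$
By (3.1) and (3.4), the inverse of this matrix has norm at most $e^{Cs+b}\rho(u)^2$. Lemma 2 now proves (3.5).

It remains to sum (3.5) over $Y$. The gradient of $G$ is at most $Cw$ within distance 1 of $Q$, so $A(u)\subseteq CwU$ for $u\in Q$. In particular $\log\rho(u)\le C\mu$, by (3.4). At a point of $X$ we have $0\le\partial F/\partial u_1=w_{f(1)}x_1\le\tau$, and hence $|\partial G/\partial u_1|\le\tau$. Let $t(u)$ be the width of $E(u)$ in the first coordinate. Then (2.2) gives
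$$E(u)\subseteq\{g:\ |g|\le Cw,\ \ |g_1|\le\tau+2n\,t(u)\}. \tag{3.6}$$

Consider first those $u\in Y$ with $t(u)\le\tau$. Their ellipsoids are disjoint and lie in a set of volume $C\tau w^{n-1}$, so (3.4) gives
$$\sum\rho(u)\le C(\tau/s)^{1/2}(w/s)^{(n-1)/2}.$$
The quantity (3.5) is at most $C\rho(u)(s+b)^n$, and $(\tau/s)^{1/2}\le1+e^{-b/2}(w/s)^{1/2}$. These $u$ therefore account for at most
$$C(s+b)^n\left(e^{-b/2}(w/s)^{n/2}+(w/s)^{(n-1)/2}\right)$$
points of $X$.

For the other $u$, the width lies in one of at most $C\mu$ ranges $t<t(u)\le2t$ with $t\ge\tau$. By (3.3), the central section of $E(u)$ perpendicular to the first axis contains a ball of radius $c\sqrt{ws}$. Thus $\operatorname{vol}E(u)\ge ct(ws)^{(n-1)/2}$. By (3.6), each range contains at most $C(w/s)^{(n-1)/2}$ members of $Y$. So these $u$ account for at most
$$C\mu^{n+1}(s+b)^n(w/s)^{(n-1)/2}$$
points. Adding the two estimates gives the lemma. ∎

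THEOREM 4. *Let $0<\delta\le1$ and $0<\eta<1$, and put $\ell=1+\log(1/\eta)$. Then at most $C\ell^{2n}\beta(w,\delta)$ critical points in $D_\eta$ have gap at least $\delta$. If $s\le w$, their number is in fact at most*
$$C(ws)^{n/2}\left(1+\ell^n(1+\ell/s)^n\mu^{2n+1}\sqrt{s/w}\right). \tag{3.7}$$

*Proof.* For $s>w$ Bézout's theorem suffices, so let $s\le w$. There are at most $2^n$ choices of the dependent variables. We may therefore count only points at which the dependent variable is a largest one in each row. Such points of $D_\eta$ are covered by the cubes $Q$ with $\log\eta\le q_i\le0$, of which there are at most $\ell^n$. For each cube,
$$\max_i|q_i|\le b\le\ell+\log w.$$
The first inequality shows that the sum of $(1+b)^ne^{-b/2}$ over the cubes is at most $C$. The second gives $1+b/s\le2\mu(1+\ell/s)$. Summing the bound of Lemma 3, we obtain (3.7). The first assertion follows because $\mu^{2n+1}\sqrt{s/w}$ is bounded. ∎

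**4. Maxima.** Theorem 4 can be read as a lower bound for the convergence factor.

COROLLARY 5. *Among any $j$ distinct maxima of $P$ in $D_\eta$ there is one at which $J$ has an eigenvalue*
$$\lambda\ge1-\exp\left(1-\frac{c\,j^{2/n}}{\ell^4\,w}\right).$$

*Proof.* At a maximum the eigenvalues lie in $[0,1]$, by (1.1). Let $\delta$ be the least of the $j$ gaps. If $\delta=0$, there is nothing to prove. Otherwise Theorem 4 gives $j\le C\ell^{2n}(ws)^{n/2}$, and we solve for $\delta=e^{1-s}$. ∎

In particular, for fixed $n$ and $\eta$, if the number of maxima in $D_\eta$ is of the Bézout order $w^n$, then at least half of them have a gap which is exponentially small in $w$.

We next remove the restriction to $D_\eta$ when $\delta$ is not too small.

LEMMA 6. *A maximum with gap at least $\delta$ lies in $D_{\delta/w}$.*

*Proof.* Any given variable $x_i$ may be taken to be independent. By (2.1) we have $F''\le(1-\delta)L''$ at the maximum. So the exponent $a_i$ has mean $\alpha=w_{f(i)}x_i$ and variance at most $(1-\delta)\alpha$. Since $a_i$ is an integer, $a_i^2\ge a_i$, and the variance is at least $\alpha-\alpha^2$. Hence $\alpha\ge\delta$. ∎

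THEOREM 7. *If $s\le w^{1/(2n+2)}$, then $P$ has at most $C(ws)^{n/2}$ maxima in $D$ with gap at least $\delta$.*

*Proof.* By Lemma 6 we may use (3.7) with $\ell=s+\log w$. The second term in the parentheses is then at most
$$Cs^{n+1/2}w^{-1/2}(1+\log w)^{4n+1}\le Cw^{-1/(4n+4)}(1+\log w)^{4n+1},$$
which is bounded. ∎

**5. Examples.** We show that Theorems 4 and 7 have the right order in $w$ and $\delta$, and then examine their hypotheses. Let $I_0$ be the interval $[1/(4n),1/(2n)]$. The oscillating coefficients in the next lemma adapt the Gaussian examples of [9] and [11].

LEMMA 8. *There are positive constants $c_0\le1/2$ and $C_0$, depending only on $n$, with the following property. For integers $1\le k\le c_0M$ there is a form $H(x,y)$ of degree $M+2k$, with positive coefficients, such that $\gamma(t)=\log H(t,1-t)$ satisfies these conditions.*

(i) *On $(0,1)$ we have $|\gamma|\le1$ and $|\partial\gamma|+|\partial^2\gamma|\le CM^2(t(1-t))^k$, where $\partial=t(1-t)\,d/dt$.*

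(ii) *There are at least $c\sqrt{kM}$ disjoint intervals $[t_1,t_2]$ in $I_0$ with*
$$\gamma'(t_1)\ge e^{-C_0k},\qquad\gamma'(t_2)\le-e^{-C_0k},\qquad \gamma''\le-Me^{-C_0k}\ \text{ on }[t_1,t_2].$$

*Proof.* Put $\sigma=\sqrt{k/M}$, $\theta=\arctan\sigma$ and $\nu=2\sqrt{kM}$. Let
$$H=(x+y)^{M+2k}+(xy)^k\operatorname{Re}\,(e^{i\theta}x+e^{-i\theta}y)^M.$$
The coefficients are positive because $\binom{M+2k}{j+k}>\binom Mj$ for $0\le j\le M$. Write $H(t,1-t)=1+R(t)$. On $(0,1)$, the linear function $e^{i\theta}t+e^{-i\theta}(1-t)$ has modulus at most 1 and derivative of modulus at most 2. Hence $|R|\le1/4$, and differentiation gives (i).

We have $R=\operatorname{Re}e^\Phi$, where
$$\Phi=k\log(t(1-t))+M\log\cos\theta+M\log(1+i\sigma(2t-1)).$$
On $I_0$ this gives $|e^\Phi|\ge e^{-C_0k}$, $\Phi'=i\nu(1+O(\sigma))$ and $\Phi''=O(\sigma\nu)$. Thus, with $\psi=\operatorname{Im}\Phi$,
$$R'=-\nu|e^\Phi|(\sin\psi+O(\sigma)),\qquad R''=-\nu^2|e^\Phi|(\cos\psi+O(\sigma)).$$
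If $c_0$ is small, then $\sigma$ is small, $\nu\ge2/\sigma$ is large, and $\psi'\ge\nu/2$. So $I_0$ contains at least $c\nu$ of the intervals defined by $|\psi-2\pi j|\le\pi/4$, with $j$ an integer. These satisfy (ii), since $\gamma'=R'/(1+R)$ and $\gamma''\le R''/(1+R)$. ∎

THEOREM 9. *Let the variables be divided into rows in any way, let $w\ge C$ be an integer, and let $0<\delta\le1/2$. Then there is a polynomial $P$, of degree $w$ in each row, with at least $c\,\beta(w,\delta)$ maxima in $D_{1/(4n)}$ whose gaps are at least $\delta$.*

*Proof.* Suppose first that $s\ge s_0$. Put $M=\lfloor w/(2n)\rfloor$ and $k=\lfloor c_1\min(s,w)\rfloor$. Here $c_1$ is chosen small, and then $s_0$ and the lower bound on $w$ are chosen large, so that $1\le k\le c_0M$.

Let $S_r$ be the sum of the variables in row $r$. The polynomial
$$\prod_{i\le n}H(x_i,\,S_{f(i)}-x_i)$$
has positive coefficients and degree at most $w$ in each row. Multiply it by powers of the $S_r$ to obtain $P$ of degree $w$ in each row. On $D$ we have $\log P=\sum_{i\le n}\gamma(x_i)$. By Lemma 8 there are at least $c(kM)^{n/2}$ critical points with $x_1,\dots,x_n\in I_0$ and $-B/P\ge Me^{-C_0k}I$. They lie in $D_{1/(4n)}$, and by (1.3) their gaps are at least
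$$ce^{-C_0k}\ge ce^{-s/2}\ge\delta.$$

Now let $s<s_0$. It suffices to find $cw^{n/2}$ maxima with gap at least $1/2$. Let $K>2$ be a large constant. Let $\mathscr A$ consist of the exponent vectors with row sums $w$ for which $a_1,\dots,a_n$ are multiples of $\lceil K\sqrt w\rceil$ lying in $[w/(3n),w/(2n)]$. Set
$$m_a=\prod_{i\le n'}(wx_i/a_i)^{a_i},\qquad P=\sum_{a\in\mathscr A}m_a.$$
The function $\log m_a$ on $D$ vanishes, together with its gradient, at $a/w$. On the convex set $D_{1/(4n)}$ its Hessian lies between $-CwI$ and $-cwI$. Therefore on this set
$$-C|wx-a|^2/w\le\log m_a\le-c|wx-a|^2/w,$$
where norms refer to the first $n$ coordinates.

For large $w$, the balls $|wx-a|\le\sqrt w$ are disjoint and lie in $D_{1/(4n)}$. On the ball belonging to $a$ we have $P\ge m_a\ge c$, and so
$$\sum_{a'\in\mathscr A}|a'-a|^2\frac{m_{a'}}P\le Cw\sum_{j\in\mathbb Z^n}K^2|j|^2e^{-cK^2|j|^2}=\varepsilon w,$$
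where $\varepsilon\to0$ as $K\to\infty$. The description of $\nabla F$ and $F''$ as mean and covariance gives $|wy-a|\le\sqrt{\varepsilon w}$ and $F''\le\varepsilon wI$, while $L''\ge cwI$.

Fix $K$ so large that $\varepsilon\le1$ and $F''\le L''/2$. Then $T$ maps each ball into itself and has a fixed point there, by Brouwer's theorem. This point is a maximum with gap at least $1/2$. Finally, $|\mathscr A|\ge cw^{n/2}$ for large $w$. ∎

It follows that the exponent $j^{2/n}/w$ in Corollary 5 is of the right order for fixed $\eta\le1/(4n)$ and $Cw^{n/2}\le j\le cw^n$.

Near the boundary of $D$ there is room for more maxima, because the same oscillation can be repeated at many scales.

THEOREM 10. *Let there be one row, with $n\ge2$. Let $w\ge C$ be an integer and suppose that $C\log w\le s\le w^{2/3}$. Then there is a polynomial $P$ of degree $w$ with at least*
$$c\,(ws^{3/2})^{(n-1)/2}$$
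*maxima in $D$ whose gaps are at least $\delta$.*

*Proof.* Put $k=\lfloor c_1s\rfloor$, $d=\lfloor\sqrt k\rfloor$, $M=\lfloor w/(2nd)\rfloor$ and $M'=M+2k$. If $c_1$ is small and the constant in the hypothesis is large, then
$$\log w\le k\le c_0M,\qquad ndM'\le w.$$
Take $H$ and $\gamma$ from Lemma 8, and let $K>4n$ be a constant. For a single variable $x=e^\xi$ define
$$t_l=\frac{x}{x+K^{-l}},\qquad V(x)=\prod_{l=1}^d(x+K^{-l}),\qquad\Gamma(\xi)=\sum_{l=1}^d\gamma(t_l).$$
Then $|\Gamma|\le d$ and
$$V(x)^{M'}e^{\Gamma(\xi)}=\prod_{l=1}^dH(x,K^{-l}). \tag{5.1}$$

Suppose that $t_l\in I_0$. Then $1/(4n)\le xK^l\le1$, so these ranges of $x$ are disjoint for different $l$. Moreover $t_j(1-t_j)\le4nK^{-|j-l|}$ for $j\ne l$. The operator $d/d\xi$ acts on each $\gamma(t_j)$ as $\partial$ does, and $M^2\le e^{2k}$. By Lemma 8(i), the first two derivatives of $\Gamma-\gamma(t_l)$ with respect to $t_l$ are therefore at most $(C/K)^k$ in absolute value.

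Fix $K$, depending only on $n$, so that this is at most $\frac12e^{-C_0k}$. By Lemma 8(ii), $\Gamma$ then has at least $cd\sqrt{kM}$ critical points at which
$$\Gamma''\le-e^{-Ck},\qquad K^{-d}/(4n)\le x\le1/K. \tag{5.2}$$

Now put $\xi_j=\log x_j$ for $j<n$, and let
$$z=K^{nd^2}x_n\prod_{j<n}V(x_j),\qquad A=\frac{1}{4M'^2}\exp\Big(-nd+\sum_{j<n}\Gamma(\xi_j)\Big).$$
With $\varepsilon=(2^{nd}K^{nd^2})^{-2}$, define on $D$
$$P=1+\varepsilon\,(2z-z^2+Az^{M'}). \tag{5.3}$$
By (5.1), each of $z$, $z^2$ and $Az^{M'}$ is a polynomial in $x_1,\dots,x_n$ with positive coefficients and degree at most $w$. Make (5.3) homogeneous of degree $w$ by inserting powers of $S=x_1+\dots+x_{n+1}$. The coefficients of $\varepsilon z^2$ have sum at most 1. Also, if a monomial $x^a$ has degree $j\le w$, then $x^aS^{w-j}$ is dominated by $S^w$ coefficient by coefficient. So the negative term is absorbed, and $P$ is a polynomial of the required kind.

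We use $\xi_1,\dots,\xi_{n-1},z$ as coordinates. Let each $\xi_j$ be one of the critical points (5.2). Since $0<A\le1/(4M'^2)$, the function $2z-z^2+Az^{M'}$ has positive derivative at 1 and negative derivative at $1+1/M'$. Between these points its second derivative is less than $-1$. Let $z$ be its critical point there.

Since $K^{-d^2}\le V(x_j)\le1$, we have $K^{-nd^2}\le x_n\le2/K$, and hence $x_{n+1}\ge1/2$. We have thus found a critical point of $P$ in $D_\eta$, with $\eta=e^{-Ck}$, at which $P\le3$.

The Hessian of $P$ at this point is diagonal in the new coordinates, because $\Gamma'(\xi_j)=0$. Its diagonal entries are at most $-e^{-Ck}$, by (5.2) and the bounds $\varepsilon,A\ge e^{-Ck}$. The derivative of $(x_1,\dots,x_n)$ with respect to the new coordinates has norm at most $Cd$. Hence $-B/P\ge e^{-Ck}I$.

By (1.3) and $w\le e^k$, the point is a maximum with gap at least $e^{-Ck}$. Here $C$ does not depend on $c_1$, so the gap is at least $\delta$ when $c_1$ is small. The number of points obtained is at least
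$$(cd\sqrt{kM})^{n-1}\ge c\,(ws^{3/2})^{(n-1)/2}.\qquad∎$$

The ratio of this number to $(ws)^{n/2}$ is $c\,s^{(n-3)/4}w^{-1/2}$. It tends to infinity when $n\ge7$ and $s=w^\alpha$ with $2/(n-3)<\alpha\le2/3$. Thus, for $n\ge7$, the dependence on $\eta$ cannot be removed from Theorem 4. For these $n$, the supremum of the exponents that may be used in Theorem 7 lies between $1/(2n+2)$ and $2/(n-3)$. We have not determined its exact value.

Finally, the positivity of the coefficients cannot be replaced by the positivity of $P$ and its partial derivatives, which suffices for (1.1). Let $T_w$ be the Chebyshev polynomial, and let $P$ be the binary form of degree $w$ with
$$P(t,1-t)=1+\frac{T_w(2t-1)}{4w}.$$
Then $|dP/dt|\le w/2<wP$, so both partial derivatives are positive on $D$, by Euler's formula. At each of the $w-1$ critical points, Chebyshev's differential equation and (1.1) give $|J-1|=1/(4P)\ge1/5$. Asymptotically a third of these points lie in $D_{1/4}$, where Theorem 4 would allow only $C\sqrt w$.
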